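\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{claim}{Claim}

\begin{document}

\title{A Short Proof of the Jackson--Nei Theorem\\ on War-Stable Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jackson and Nei showed that, in their model of alliances without trade, no nonempty network is war-stable when an attack can be mounted by a country and any of its allies. The difficult part of their theorem reaches the same conclusion when attackers must form a clique, strengths are equal, and the defensive advantage is a constant $\gamma\geq 1$. We give a self-contained proof of that part in less than a page. It rests on one inequality and one exchange of coalition members. We prove the other parts as well, including a corrected construction of stable networks for clique attacks, equal strengths, $\gamma<1$, and any sufficiently large number of countries. An example with 26 countries shows that the nonexistence result for clique attacks does not extend to arbitrary strengths, contrary to their conjecture.
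\end{abstract}

\section{Introduction}

\begin{quote}
We have no eternal allies, and we have no perpetual enemies. \emph{Lord Palmerston, House of Commons, March 1, 1848}
\end{quote}

Can military alliances alone support a lasting peace? \citet{JN} made this question precise in a model of network formation. Their main theorem describes when such a peace is impossible, and it is their reason for bringing trade into the model. This paper gives a simpler proof of that theorem.\footnote{By the main theorem we mean their Theorems 1 and 2, which they prove together. All numbering and comparisons refer to the June 2015 arXiv version. Their Theorem 3, on trade, is a separate direct verification that we do not revisit.}

Their notion of {\sl war-stability} asks three things of a network:
\begin{itemize}
\item no feasible coalition can defeat a country and its remaining allies;
\item this stays true after any one alliance is added; and
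\item a country that gave up any one of its alliances could be defeated.
\end{itemize}

If a coalition needs only one member who is allied with all the others, these requirements conflict for a simple reason. An ally whose departure would expose a country can instead link to the leader of the attack and join it. If the attackers must form a clique, that reason disappears, because the ally may need many new links in order to join. Almost all of Jackson and Nei's proof is devoted to this case, which they settle when strengths are equal and the offense has no advantage.

Our argument for the clique case concerns the {\sl threats} to a best-connected country: the cliques that would defeat it if it had one defender fewer. Since each alliance is needed, each ally is left out of some threat. We show that, on the contrary, some ally belongs to every threat. All threats turn out to consist of the country's own allies. Among those allies, take a smallest clique that outnumbers the allies who are not fully linked to it. A threat that left out part of this clique could admit the missing members, dismiss fewer members than it admitted, and win outright.

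The original proof has six claims. It treats networks of maximum degree one and two separately, shows that the relevant cliques meet the target's neighborhood and then that they lie inside it, computes their exact size, and rules out an ally with the same partners as the target. It ends with a problem about set systems, solved by following three sequences of sets through an enumeration of the cliques. We keep only the step that places the cliques inside the neighborhood. The exchange just described makes the other steps unnecessary, and no outside result is used.

We also address two points about existence. The original construction of stable networks under an offensive advantage fails when that advantage is large, so we supply one that works throughout. In addition, we give a counterexample to the conjecture that nonexistence under clique attacks extends to arbitrary strengths.

Let us say where the ingredients come from. War-stability adapts the pairwise stability of \citet{JW}. The choice of a country of maximum degree, and the attacks used in our Claim~\ref{inside}, come from Claim 4 of \citet{JN}. The brief argument for coalitions with a leader is also theirs, and is included for completeness. Their problem about set systems is an instance of a lemma of \citet{Hajnal}, also known as the Hajnal--Folkman lemma \citep[see][]{KL}: if the largest cliques of a graph contain more than half of its vertices, then they have a vertex in common. Our exchange uses a minimal set that violates Hall's condition, a familiar device in matching theory. The same count appears, for independent sets, in the proof of Lemma 2.1 of \citet{LM}, from which they derive Hajnal's lemma. Our contribution is to apply that exchange directly to threats, so that neither their size nor the structure of the family they form has to be worked out. We know of no earlier proof of the theorem other than Jackson and Nei's.

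\section{The Model}

The definitions in Sections \ref{sub:networks} and \ref{sub:stable} follow \citet{JN}.

\subsection{Countries, Networks, and Wars}\label{sub:networks}

A network $g$ is a simple graph on a set of $n\geq 3$ countries. Its links are alliances, and $N_i(g)$, or simply $N_i$, is the set of allies of $i$. We write $g+jk$ and $g-jk$ for the results of adding and deleting a link. A {\sl clique} is a set of pairwise allied countries.

A group $C$ has strength $M(C)\geq 0$. It {\sl beats} a disjoint group $B$ of defenders if
\[
M(C)>\gamma(C,B)\,M(B),
\]
where $\gamma(C,B)>0$ measures the defensive advantage. With respect to inclusion, $M$ is nondecreasing, and $\gamma$ is nonincreasing in $C$ and nondecreasing in $B$. A victory is therefore preserved when attackers are added or defenders are removed. We refer to this as {\sl monotonicity}.

In the {\sl uniform case}, strengths are equal, positive and additive, and $\gamma$ is a constant. Then $C$ beats $B$ exactly when $|C|>\gamma|B|$.

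\subsection{Vulnerability and War-Stable Networks}\label{sub:stable}

When a coalition $C$ attacks a country $i\notin C$, the available defenders are
\[
B_i(g,C)=\{i\}\cup\bigl(N_i(g)\setminus C\bigr).
\]
A {\sl leader} of $C$ is a member allied with all its other members. There are three definitions of what it means for $C$ to {\sl defeat} $i$ at $g$:
\begin{itemize}
\item[NN:] $C$ has a leader and beats $B_i(g,C)$.
\item[NC:] $C$ has a leader and beats every clique $B$ with $i\in B\subseteq B_i(g,C)$.
\item[CN:] $C$ is a clique and beats $B_i(g,C)$.
\end{itemize}
Under each definition, a country is {\sl vulnerable} if some coalition defeats it. The network $g$ is {\sl war-stable} if:
\begin{itemize}
\item[{[S1]}] $g$ has no vulnerable country;
\item[{[S2]}] for each $jk\notin g$, the network $g+jk$ has no vulnerable country; and
\item[{[S3]}] for each $jk\in g$, each of $j$ and $k$ is vulnerable at $g-jk$.
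\end{itemize}

\subsection{Near-Cliques}

A {\sl near-clique} is a set of countries in which at most one pair is not allied. Under CN, this notion combines the first two conditions into one.

\begin{observation}\label{near}
Under CN, conditions {\rm[S1]} and {\rm[S2]} both hold if and only if no near-clique $D$ of $g$ beats $B_v(g,D)$ for any $v\notin D$.
\end{observation}

Indeed, adding the missing link of $D$, if there is one, makes $D$ a clique and does not change the allies of $v$. Conversely, every clique of $g$ or $g+jk$ is a near-clique of $g$, and adding a link removes no defenders.

\section{Nonexistence of War-Stable Networks}

An example shows why near-cliques matter. Take the uniform case with $1\leq\gamma<2$, under CN, and arrange countries $1,\ldots,5$ in a ring. Country 1 needs its alliance with 5, since without it the clique $\{2,3\}$ would win. But now let 1 and 2 change places. The near-clique $\{1,3\}$ is just as large, and it leaves 2 to fight alone with no alliance deleted. So the ring is unstable.

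Here is the full theorem.

\begin{theorem}[Jackson and Nei]\label{main}
Let $n\geq 3$.
\begin{enumerate}
\item[(a)] Under NN or NC, a network is war-stable if and only if it is empty and
$M(\{j,k\})\leq\gamma(\{j,k\},\{i\})\,M(\{i\})$ for all distinct $i,j,k$.
\item[(b)] Under CN, in the uniform case with $\gamma\geq 1$, a network is war-stable if and only if it is empty and $\gamma\geq 2$.
\item[(c)] Under CN, in the uniform case with fixed $0<\gamma<1$, a nonempty war-stable network exists for every sufficiently large $n$.
\end{enumerate}
\end{theorem}

The proofs are in the appendix, beginning with the central argument for (b) in Section~\ref{core}. That argument has two steps. As in the ring, a threat that reaches outside the neighborhood of a best-connected country exposes one of its own members. Threats that stay inside the neighborhood are handled by the exchange.

\section{Existence of War-Stable Networks}

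\subsection{An Offensive Advantage}

For part (c) we use Jackson and Nei's idea of placing each country in two cliques and adjusting its defense with additional bilateral links. They use cliques of size four, which are too small when $\gamma$ is small.\footnote{In the proof of their Proposition 2, each country has $6+a$ allies, where $a$ is the largest integer with $\gamma<3/(3+a)$. If $\gamma<1/4$, then $a\geq 9$, so $\gamma(7+a)<3(7+a)/(3+a)\leq 4$. A clique of size four then defeats any country outside it.} We let the size depend on $\gamma$. Rerouting some of the bilateral links then accommodates every large $n$.

\subsection{Heterogeneous Military Strengths}

In their supplementary material, Jackson and Nei conjecture that no nonempty network is war-stable under CN when $\gamma\geq 1$, whatever the strengths. This is false, so the assumption of equal strengths in (b) cannot simply be dropped.

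\begin{proposition}\label{hetero}
Under CN with constant $\gamma=1.35$, there is a nonempty war-stable network on 26 countries with additive strengths taking the values 10, 15 and 44.
\end{proposition}

The example contains two superpowers that are allied only with each other. They are strong enough to make many of the other countries' alliances necessary, and no third country can join them in a clique by adding a single link.

\section{Concluding Remarks}

The proof separates two sources of instability under clique attacks with equal strengths and $\gamma\geq 1$. The possibility of adding an alliance is used only to exclude threats with one or two members outside the target's neighborhood. Every other step uses just [S1] and [S3]. Proposition~\ref{hetero} shows that a pair of outside attackers can help to sustain a network once strengths differ. We leave open which distributions of strength permit this, and whether an example exists with $\gamma=1$.

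\appendix
\section{Appendix: Proofs}

\subsection{Theorem \ref{main}(b): No Nonempty Network is War-Stable}\label{core}

Suppose that $g$ is nonempty and war-stable. Let $i$ have the largest number $d\geq 1$ of allies, and put $A=N_i$. No country has more than $d$ allies, so Observation~\ref{near} gives
\begin{equation}\label{peace}
|D|\leq\gamma\bigl(d+1-|D\cap N_v|\bigr)
\quad\text{for every near-clique $D$ and every $v\notin D$.}
\end{equation}
Call a clique $C$ with $i\notin C$ a {\sl threat} if
\begin{equation}\label{threat}
|C|>\gamma\bigl(d-|C\cap A|\bigr).
\end{equation}
\emph{Each $j\in A$ is left out of some threat.} Indeed, by [S3] some clique $C$ defeats $i$ at $g-ij$. It does not contain $j$, or it would also defeat $i$ at $g$. It therefore faces $d-|C\cap A|$ defenders at $g-ij$, which gives \eqref{threat}.

\begin{claim}\label{inside}
Every threat is contained in $A$.
\end{claim}

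\begin{proof}
Suppose that a threat $C$ has $x$ members in $A$ and $y\geq 1$ members outside $A$, so that $|C|>\gamma(d-x)$.

If $y\geq 3$, take any $v\in C$. The clique $D=C\setminus\{v\}$ contains at least $x+2$ allies of $v$. By \eqref{peace} and $\gamma\geq 1$, we get $|C|\leq 1+\gamma(d-x-1)\leq\gamma(d-x)$, a contradiction.

If $y\leq 2$, choose $v\in C$ so that $C\setminus\{v\}$ has exactly one member outside $A$. This is possible because \eqref{threat} excludes $(x,y)=(0,1)$. Then $D=(C\setminus\{v\})\cup\{i\}$ is a near-clique of size $|C|$. It contains $x+1$ allies of $v$: all its members if $y=1$, and all but $i$ if $y=2$. Again \eqref{peace} gives $|C|\leq\gamma(d-x)$, a contradiction.
\end{proof}

\begin{claim}\label{common}
Some $j\in A$ belongs to every threat.
\end{claim}

\begin{proof}
For a clique $S\subseteq A$, let $R(S)$ consist of the members of $A\setminus S$ that are not allied with every member of $S$. A threat $C_0$ exists, and by Claim~\ref{inside}, \eqref{threat} and $\gamma\geq 1$ it satisfies $|R(C_0)|\leq d-|C_0|<|C_0|$. So we may choose a smallest clique $S\subseteq A$ with $|R(S)|<|S|$. It is nonempty.

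Suppose that a threat $C$ does not contain $S$. Then $|S\cap C|\leq|R(S\cap C)|$ by minimality. Since $S$ and $C$ are cliques, $R(S\cap C)\subseteq R(S)\setminus C$. Hence
\[
|C\cap R(S)|\;\leq\;|R(S)|-|R(S\cap C)|\;<\;|S|-|S\cap C|\;=\;|S\setminus C|.
\]
Remove $C\cap R(S)$ from $C$ and add $S\setminus C$. The result, $D=S\cup(C\setminus R(S))$, is a clique in $A$ with $|D|\geq|C|+1$. Now \eqref{peace} with $v=i$ gives
\[
|C|<|D|\leq\gamma(d+1-|D|)\leq\gamma(d-|C|),
\]
contrary to \eqref{threat}. Thus every threat contains $S$.
\end{proof}

Claim~\ref{common} contradicts the fact that each ally is left out of some threat. \qed

\subsection{The Rest of Theorem \ref{main}(a) and (b)}

\noindent{\bf Nonempty networks under NN and NC.}
Suppose that $g$ is war-stable and $ik\in g$. By [S3], a coalition $C$ with a leader $j$ defeats $i$ at $g-ik$. Return to $g$, and add the link $jk$ if $k\notin C$ and that link is absent. Now $j$ leads $C\cup\{k\}$, which faces the same available defenders as $C$ did, with the same links among them. By monotonicity it defeats $i$, contrary to [S1] or [S2].

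\medskip
\noindent{\bf The empty network under NN, NC and CN.}
Condition [S3] is vacuous. If some pair $\{j,k\}$ beats some $\{i\}$, then [S2] fails. Conversely, if [S1] or [S2] fails, then at most two attackers defeat some $i$. Since $n\geq 3$, they are contained in a pair that excludes $i$, and by monotonicity this pair beats $\{i\}$. So the empty network is war-stable exactly when no pair beats a single country. This is the inequality in (a), and in the uniform case it reads $\gamma\geq 2$. \qed

\subsection{Theorem \ref{main}(c)}

Both of our constructions use the following fact.

\begin{observation}\label{blocs}
Suppose that certain cliques are designated as blocs, that distinct blocs share at most one country, and that every triangle lies in a bloc. Then a country outside a bloc has at most one ally in it, and every near-clique with at least four members lies in a bloc.
\end{observation}

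\begin{proof}
A country outside a bloc $K$ with two allies in $K$ would lie in a triangle, and hence in a second bloc sharing two countries with $K$. A near-clique with at least four members contains a triangle. Each further member has at least two allies in that triangle, and so belongs to its bloc.
\end{proof}

\noindent{\bf The network.}
Fix $0<\gamma<1$. For an integer $c$, put
\[
a=\lceil(c-1)/\gamma\rceil-c,\qquad d=2(c-1)+a,\qquad h=\lceil c/\gamma\rceil.
\]
Choose $c\geq 5$ so that $a\geq 1$, $d\geq h$, and $h$ is even. The two inequalities hold for all large $c$, since $\gamma<1$ and $d-h\geq c-3-1/\gamma$. Also, $h$ is even for arbitrarily large $c$: for rational $\gamma$ we can make $c/\gamma$ an even integer, and otherwise the multiples of $1/\gamma$ are dense modulo 2.

Let $H$ be the network on $\{1,\ldots,c\}^2\times\{0,1\}^a$ in which two countries are allied if they differ in exactly one coordinate. It has $m=c^2\,2^a$ countries, each with $d$ allies. Its blocs are the cliques of size $c$ obtained by varying only the first coordinate or only the second. Each country lies in two blocs, and in $a$ links that belong to no bloc.

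Given $n\geq hm^2/2$, take $\lfloor n/m\rfloor$ disjoint copies of $H$. Fewer than $m$ countries are left over, so each leftover country $u$ can be assigned $h/2$ copies of its own. In each of these, replace one link $vw$ that belongs to no bloc by the links $uv$ and $uw$. This gives $u$ exactly $h$ allies, changes no other degree, and creates no triangle. Observation~\ref{blocs} therefore applies, and every country has at least $h$ allies.

\medskip
\noindent{\bf Conditions [S1] and [S2].}
Let a near-clique $D$ attack $v\notin D$. There are three possibilities.
\begin{itemize}
\item If $|D|\leq 3$, there are at least $h-2$ defenders, and $\gamma(h-2)>c-2\geq 3$.
\item If $D$ lies in a bloc that excludes $v$, there are at most $c$ attackers and at least $h\geq c/\gamma$ defenders.
\item If $D$ lies in a bloc that includes $v$, there are at most $c-1$ attackers and at least $d+2-c=\lceil(c-1)/\gamma\rceil$ defenders.
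\end{itemize}
The attack fails in each case, so Observation~\ref{near} gives [S1] and [S2].

\medskip
\noindent{\bf Condition [S3].}
Let $v$ drop an ally $j$. If $v$ lies in a copy of $H$, one of its two blocs excludes $j$. The other $c-1$ members of that bloc face $\lceil(c-1)/\gamma\rceil-1$ defenders, and win. If $v$ is a leftover country, take a bloc containing one of its other allies. This bloc excludes $j$, so its $c$ members face $h-1<c/\gamma$ defenders, and win. \qed

\subsection{Proposition \ref{hetero}}

Place 16 countries of strength 15 in a $4\times 4$ grid, and make each row a clique. For each column add two {\sl hubs} of strength 10, each allied with the four countries of that column. Finally add two {\sl superpowers} of strength 44, allied with each other. There are no other links. Counting itself and all its allies, a superpower has defensive strength 88, a grid country has 80, and a hub has 70.

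\medskip
\noindent{\bf Conditions [S1] and [S2].}
Observation~\ref{blocs} applies with the rows as blocs, and a near-clique containing a superpower has at most two members. The table below therefore covers all near-cliques. Its last entry uses the fact that a hub's allies are pairwise unlinked, so that at most two of them lie in a near-clique.

\begin{center}
\small
\begin{tabular}{lcccc}
\toprule
 & Attack & \multicolumn{3}{c}{Defense at least, by target}\\
Near-clique & at most & superpower & grid & hub\\
\midrule
Both superpowers & 88 & -- & 80 & 70\\
Any with exactly one superpower & 59 & 44 & 65 & 55\\
A full row & 60 & 88 & 80 & 55\\
At most three non-superpowers & 45 & 88 & 35 & 40\\
\bottomrule
\end{tabular}
\end{center}

With $\gamma=1.35$ we have $88\leq 70\gamma$, $59\leq 44\gamma$, $60\leq 55\gamma$ and $45\leq 35\gamma$. Every attack fails, so Observation~\ref{near} gives [S1] and [S2].

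\medskip
\noindent{\bf Condition [S3].}
A superpower that drops its ally is defeated by a row, since $60>44\gamma=59.4$. A grid country that drops a hub is defeated by the rest of its row, since $45>25\gamma=33.75$. A grid country that drops a member of its row, or a hub that drops any ally, is left with defensive strength at most 65. It is defeated by the two superpowers, since $88>65\gamma=87.75$. \qed

\end{document}
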